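# Over Noisy Links, Sequential Partial Diffusion LMS Can Lose a Sharp Log-Squared Factor to Stochastic Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—In partial diffusion least mean square (PDLMS) estimation, each node transmits $L$ of its $M$ entries per iteration, chosen either in turn or at random. Simulations have favored the sequential choice over both ideal and noisy links. We determine how much worse it can be. We study adapt-then-combine networks with a common selection schedule, a symmetric positive semidefinite combination matrix, a common step-size $\mu$ and common noise variances. The regressors are independent and satisfy a fourth-moment step-size condition, and their covariances may differ between nodes. Let $\Lambda=\mu\lambda_{\max}M/L$, where $\lambda_{\max}$ is the largest eigenvalue of these covariances. Over ideal links, the ratio of the sequential to the stochastic steady-state mean square deviation (MSD) is at most an absolute constant. Over noisy links, the worst-case ratio is $(1+o(1))\ln^2\Lambda/(2\pi^2)$ as $\Lambda\to\infty$. Two nodes with Gaussian regressors suffice to attain this growth. The results concern the exact LMS recursion.

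**Index Terms**—Adaptive networks, entry selection, noisy links, partial diffusion, triangular truncation.

## I. INTRODUCTION

We consider a network whose nodes estimate a common vector while exchanging only a few of its entries at a time. Arablouei *et al.* [1] proposed two rules for choosing the entries: a sequential rule, which visits them in turn, and a stochastic rule, which samples them. Noisy exchanges were analyzed for full diffusion in [2] and for partial diffusion by Vahidpour *et al.* [3]. Later work has considered partial exchange of gradients [4] and the dissemination of model fragments in decentralized learning [5].

Our starting point is [3]. That paper splits the MSD into an ideal-link term and a link-noise term, and reports from simulations that the sequential rule is better on both kinds of link. Its detailed MSD analysis assumes that the estimates change little during a selection cycle. This leaves out the interaction between adaptation and the order of transmission. We therefore ask: *how much can the sequential rule lose against the stochastic rule, and does link noise change the answer?*

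The relevant parameter is $\Lambda=\mu\lambda_{\max}M/L$, the length of a cycle in units of the fastest LMS time constant. Under the assumptions summarized in the abstract and stated in Section III, our contributions are as follows.

(i) Over ideal links, the loss is at most an absolute constant (Theorem 1).

(ii) Over noisy links, it is at most $(1+o(1))\ln^2\Lambda/(2\pi^2)$, whatever the network size and the eigenvalue spread (Theorem 2).

(iii) Ill-conditioned two-node networks attain this bound, including its leading constant (Theorem 3). Hence the ranking observed in [3] can fail by an unbounded factor, and only when the links are noisy.

The closest mathematical precedents concern iterative solvers. Oswald [6] obtained a squared logarithm in the worst-case rate of cyclic relaxation from the norm of triangular truncation; see also [7], [8]. The sharp asymptotics of that norm are known [9]. For coordinate descent, the gap between the cyclic and random orders can be polynomial [10]. We take the triangular-truncation viewpoint from these works. They concern convergence rates. Our problem concerns a stationary error, with a random adaptation step between any two block operations. We know of no earlier worst-case comparison of the two PDLMS rules.

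Section II formulates the algorithm and Section III proves the upper bounds. Section IV gives the matching example, and Section V concludes.

### A. Notation

We write $(\cdot)^*$ for conjugate transposition and $\jmath$ for the imaginary unit. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the semidefinite order by $\preceq$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. PARTIAL DIFFUSION WITH NOISY INFORMATION EXCHANGE

### A. The Algorithm

Node $k\in\{1,\dots,N\}$ observes $d_{k,i}=u_{k,i}w^o+v_{k,i}$, where $u_{k,i}$ is a complex $1\times M$ regressor. Let $M=BL$ with $B\ge2$, and put $\rho=1/B$. Partition the entries into $B$ blocks of size $L$, with diagonal projections $S_1,\dots,S_B$. The adapt-then-combine algorithm of [3] is

$$\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^*(d_{k,i}-u_{k,i}w_{k,i-1}),$$

$$w_{k,i}=\psi_{k,i}+S_{b_i}\sum_{l\ne k}c_{lk}\,(\psi_{l,i}+v_{lk,i}-\psi_{k,i}),$$

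where $v_{lk,i}$ is the noise on the link from $l$ to $k$.

### B. Entry Selection Methods

All nodes use the same index $b_i$. In the **sequential** scheme, $b_i\equiv i\pmod B$. In the **stochastic** scheme, the $b_i$ are independent and uniform. For either scheme, the network MSD is

$$\eta=\lim_{t\to\infty}\frac1{tN}\sum_{i=1}^t\sum_{k=1}^N\mathbb E\|w^o-w_{k,i}\|^2 .$$

## III. PERFORMANCE ANALYSIS

**Assumptions.**

(A1) Each node's regressors are i.i.d. in time, with $R_k=\mathbb E\,u_{k,i}^*u_{k,i}\succ0$. All noises have zero mean and are i.i.d. in time. The regressor sequences, noise sequences and selection indices are mutually independent.

(A2) At every node, $\mathbb E|v_{k,i}|^2=\sigma^2>0$, and $\sum_{l\ne k}c_{lk}v_{lk,i}$ has covariance $\beta I_M$. Ideal links correspond to $\beta=0$.

(A3) The stochastic matrix $C=[c_{lk}]$ is symmetric and positive semidefinite.

(A4) $\mu\,\mathbb E[\|u_{k,i}\|^2u_{k,i}^*u_{k,i}]\preceq R_k/2$ for every $k$.

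Condition (A3) holds for any symmetric weights with $c_{kk}\ge1/2$. Condition (A4) is of the type used in [11]. For circular Gaussian regressors it holds when $\mu\operatorname{tr}R_k\le1/4$.

Put $n=NM$ and define

$$\mathcal U_i=\mu\operatorname{diag}\{u_{k,i}^*u_{k,i}\},\qquad U=\mathbb E\,\mathcal U_i,\qquad G=I-U,$$

$$K_b=I_N\otimes S_b,\qquad \Delta=(I_N-C)\otimes I_M,\qquad A_b=I-\Delta K_b,$$

$$H=\Delta+BU,\qquad \Lambda=B\|U\|,\qquad \ell=\ln(e+\Lambda).$$

The matrix $\Delta$ commutes with each $K_b$, and $0\preceq\Delta\preceq I$. By (A4) and Jensen's inequality, $U^2\preceq\mathbb E\,\mathcal U_i^2\preceq U/2$ and $\mu\operatorname{tr}R_k\le1/2$. Consequently,

$$\Lambda\le B/2,\qquad B\operatorname{tr}U\le n/2,\qquad \operatorname{tr}H^{-1}\ge n^2/\operatorname{tr}H\ge 2n/3. \tag{1}$$

The stacked error obeys

$$x_i=A_{b_i}\big[(I-\mathcal U_i)x_{i-1}-s_i\big]-K_{b_i}\nu_i,$$

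where $s_i$ and $\nu_i$ have covariances $\mu\sigma^2U$ and $\beta I$. For every fixed $x$,

$$\|Gx\|^2\le\mathbb E\|(I-\mathcal U_i)x\|^2\le\|x\|^2-\tfrac32x^*Ux,\qquad \|A_bx\|^2\le\|x\|^2-x^*\Delta K_bx. \tag{2}$$

Both schemes are therefore mean-square stable. By linearity,

$$N\eta=\mu\sigma^2D+\beta V. \tag{3}$$

Here $D$ is the time-averaged steady-state value of $\mathbb E\|x_i\|^2$ when $(\mu\sigma^2,\beta)=(1,0)$, and $V$ is its value when $(\mu\sigma^2,\beta)=(0,1)$. In the first case, (2) shows by induction that an error starting at zero has covariance at most $I$. Thus $D\le n$ for both schemes.

### A. The Stochastic Scheme

**Lemma 1.** We have $D^{\rm sto}\ge\frac18\operatorname{tr}(BUH^{-1})$ and $V^{\rm sto}\ge\frac{1-\rho}2\operatorname{tr}H^{-1}$.

*Proof:* Let $\bar A=I-\rho\Delta$ and $Q=\bar A^{1/2}G\bar A^{1/2}$. The mean transition matrix $\bar AG$ is similar to $Q$, and $0\prec Q\prec I$. Since $\bar A^{-1}-G=U+\rho\Delta\bar A^{-1}\preceq\frac{\rho}{1-\rho}H$,

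$$\bar A^{1/2}(I-Q^2)^{-1}\bar A^{1/2}\succeq\tfrac12(\bar A^{-1}-G)^{-1}\succeq\tfrac{1-\rho}{2\rho}H^{-1}. \tag{4}$$

Expand the error in past noises and apply Jensen's inequality to their coefficients. A squared Frobenius norm dominates the sum of the squared moduli of the eigenvalues, so

$$V^{\rm sto}\ge\rho\sum_{t\ge0}\|(\bar AG)^t\|_F^2\ge\rho\operatorname{tr}(I-Q^2)^{-1}.$$

Similarly,

$$D^{\rm sto}\ge\sum_{t\ge0}\|\bar A^{1/2}Q^t\bar A^{1/2}U^{1/2}\|_F^2 .$$

Now use (4), $(1-\rho)I\preceq\bar A\preceq I$ and $\rho\le1/2$. ∎

### B. A Triangular Matrix

Write $F_t=I-G^t$, $F=F_B$ and $m=\operatorname{tr}F$. Within one cycle, the effect of earlier combinations on later transmissions is described by

$$T=\sum_{1\le l<j\le B}K_jF_{j-l}K_l=-\sum_{1\le l<j\le B}K_jG^{j-l}K_l .$$

The spectral norm of $T$ will control $V^{\rm seq}$, and its Frobenius norm will control $D^{\rm seq}$. Only the first bound contains a logarithm.

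**Lemma 2.** (a) $\|T\|\le\frac{\ell}{2\pi}+O(1+\ln\ell)$. (b) $\|T\|_F^2\le m/2$.

*Proof:* (a) We adapt the classical representation of triangular truncation as a Fourier average [12]. Let $a=e^{-1/(B\ell)}$, $\zeta=ae^{\jmath\omega}$ and $\Theta=\sum_j\zeta^jK_j$. Then $\|\Theta\|\|\Theta^{-1}\|\le e^{1/\ell}$. Expanding the resolvent gives

$$I-T=\frac1{2\pi}\int_{-\pi}^{\pi}\Theta^{-1}(I-\zeta G)^{-1}\Theta\,d\omega. \tag{5}$$

Put $s=1-\zeta$ and $\bar\lambda=\|U\|$. Since $\operatorname{Re}s>0$, each eigenvalue $\lambda$ of $U$ satisfies

$$\left|\frac1{1-\zeta(1-\lambda)}-\frac1{s+\lambda}\right|=\frac{\lambda|s|}{|1-\zeta(1-\lambda)|\,|s+\lambda|}\le1,$$

$$\left|\frac1{s+\lambda}-\frac1{2s}\right|\le\frac1{2|s|},\qquad\left|\frac1{s+\lambda}-\frac1s\right|\le\frac{\bar\lambda}{|s|^2}.$$

Let $\chi=1/(2s)$ for $|\omega|\le\bar\lambda$, and $\chi=1/s$ otherwise. The mean of $\chi$ is real by symmetry. It lies in $[0,1]$, because $\operatorname{Re}(1/s)$ is positive with mean one. Subtracting $\chi I$ from the integrand in (5) yields

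$$\|T\|\le O(1)+\frac{e^{1/\ell}}{2\pi}\left(\int_0^{\bar\lambda}\frac{d\omega}{|s|}+2\int_{\bar\lambda}^{\pi}\frac{\bar\lambda\,d\omega}{|s|^2}\right).$$

Now $|s|\ge\max\{1-a,\,2\sqrt a\sin(|\omega|/2)\}$, so the second integral is $O(1)$. Splitting the first at $1/(B\ell)$ bounds it by $a^{-1/2}(\ell+\ln\ell)+O(1)$. This proves (a).

(b) Let $q_k$ be orthonormal eigenvectors of $G$, with eigenvalues $e^{-\tau_k}$. Expanding $\|T+T^*\|_F^2$ gives

$$2\|T\|_F^2=\sum_{k,k'}\sum_{j,l}(1-e^{-\tau_k|j-l|})(1-e^{-\tau_{k'}|j-l|})\,\alpha_j\bar\alpha_l,\qquad\alpha_j=q_{k'}^*K_jq_k.$$

If $k=k'$, then $\alpha$ is a probability vector and the inner sum is at most $1-e^{-B\tau_k}$. These terms total at most $m$.

If $k\ne k'$, then $\sum_j\alpha_j=0$, and the inner sum equals

$$\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_j\alpha_je^{\jmath j\omega}\Big|^2\,(p_{\tau_k+\tau_{k'}}-p_{\tau_k}-p_{\tau_{k'}})(\omega)\,d\omega,$$

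where

$$p_\tau(\omega)=\sum_{t\in\mathbb Z}e^{-\tau|t|+\jmath t\omega}=\sum_{t\in\mathbb Z}\frac{2\tau}{\tau^2+(\omega+2\pi t)^2}$$

is the Poisson kernel. Since $p_\tau/\tau$ decreases in $\tau$, the kernel is subadditive in $\tau$. These terms are therefore nonpositive. ∎

The next lemma handles boundary terms.

**Lemma 3.** Let $Y=\sum_jK_jF_{t(j)}$ with arbitrary $t(j)\in\{0,\dots,B\}$, and let $\tilde Y$ be another matrix of this form. Then

$$\|Y\|_F^2\le\|YF^{-1/2}\|_F^2\le m,\qquad\|Y\tilde Y^*\|_F^2\le2m,\qquad\|YF^{-1/2}\|=O(\ell^{1/4}).$$

*Proof:* The first claim follows from $F_t^2F^{-1}\preceq F\preceq I$.

The kernel $\min(a,b)-ab$ is positive semidefinite on $[0,1]$. Applying this in each eigendirection of $G$ gives

$$YY^*\preceq\sum_{j,l}K_jF_{\min(t(j),t(l))}K_l.$$

Hence $\|Y^*Y\|_F^2=\|YY^*\|_F^2\le2\sum_l\|F_{t(l)}K_l\|_F^2\le2m$. The second claim follows from $\|Y\tilde Y^*\|_F^2\le\|Y^*Y\|_F\|\tilde Y^*\tilde Y\|_F$.

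For the third claim we use a Rademacher–Menshov type grouping. The weights $c_t=(t+1/\|U\|)^{-1}$ satisfy $\sum_{0\le t<B}c_t\le2\ell$. Split $\{0,\dots,B\}$ into $O(\sqrt\ell)$ intervals $[a,b]$ with $\sum_{a\le t<b}c_t\le\sqrt\ell$.

We have $F_{t+1}-F_t=UG^t$. Also $(UG^t)^2\preceq c_tUG^t$, since $(1+t\lambda)(1-\lambda)^t\le1$. By the triangle and Cauchy–Schwarz inequalities,

$$\Big\|\sum_{j:\,t(j)\in[a,b]}K_jF_{t(j)}w\Big\|\le\|F_aw\|+\sum_{a\le t<b}\|UG^tw\|\le\sqrt{w^*Fw}+\ell^{1/4}\sqrt{w^*(F_b-F_a)w}.$$

The vectors belonging to different intervals are orthogonal. Summing their squared norms gives $\|Yw\|^2=O(\sqrt\ell)\,w^*Fw$. ∎

### C. The Ideal-Link Term

**Theorem 1 (Ideal Links).** Under (A1)–(A4), $D^{\rm seq}=O(\operatorname{tr}(BUH^{-1}))$. Hence $D^{\rm seq}\le c_0D^{\rm sto}$ for an absolute constant $c_0$.

*Proof:* Put $\bar m=\operatorname{tr}[F(\Delta+F)^{-1}]=n-\operatorname{tr}[\Delta(\Delta+F)^{-1}]$. Since $\Delta+F\preceq2I$ and $F\preceq BU$,

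$$m/2\le\bar m\le\operatorname{tr}(BUH^{-1}).$$

We show that the mean square error at the end of a cycle is $O(\bar m)$. Cyclic relabeling of the blocks then covers every phase, and Lemma 1 gives the second assertion.

*Step 1: Removing the regressor fluctuations.* Start from zero. The error covariance $P$ stays at most $I$, so $\mathbb E(\mathcal U_i-U)P(\mathcal U_i-U)\preceq U/2$. Thus $P$ is at most $3/2$ times the covariance of the system

$$y_i=Gx_{i-1}+U^{1/2}\xi_i,\qquad x_i=A_{b_i}y_i,$$

where $\xi_i$ is white with covariance $I$. We work with this system over any finite number of cycles.

*Step 2: An energy bound.* By (2) and Young's inequality, $\|y_i\|^2\le\|x_{i-1}\|^2-x_{i-1}^*Ux_{i-1}+\frac52\|\xi_i\|^2$. Hence, for every input sequence,

$$\sum_i\big(x_{i-1}^*Ux_{i-1}+y_i^*\Delta K_{b_i}y_i\big)\le\tfrac52\sum_i\|\xi_i\|^2. \tag{6}$$

Call a sequence $a_p$, with one vector per cycle, *tame* if it is linear in $\xi$ and $\sum_p\|a_p\|^2=O(\sum_i\|\xi_i\|^2)$ for all inputs. Its joint covariance is then at most $O(1)I$. So, for deterministic matrices $X_p$,

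$$\mathbb E\Big\|\sum_pX_pa_p\Big\|^2=O\Big(\sum_p\|X_p\|_F^2\Big). \tag{7}$$

*Step 3: Comparison with one full exchange per cycle.* Index the times in a cycle by $0,\dots,B$. Set

$$r=\sum_jK_jy_j,\qquad z_j=\sum_{t=1}^jG^{j-t}U^{1/2}\xi_t .$$

Then $y_j-x_j=K_j\Delta r$, and $z_j$ has covariance at most $F_j$. The sequence $\Delta r$ is tame by (6). With $Y=\sum_jK_jF_j$ and $\tilde Y=\sum_jK_jF_{B-j}$, iteration gives

$$r=(I-Y)x_0+T\Delta r+\sum_jK_jz_j,\qquad x_B=G^Bx_0+z_B-(I-\tilde Y^*)\Delta r.$$

Writing $\Psi_0=G^B(I-\Delta)$, we obtain

$$x_B=\Psi_0x_0+G^B\Delta\Big(Yx_0-T\Delta r-\sum_jK_jz_j\Big)-(F-\tilde Y^*)\Delta r+z_B. \tag{8}$$

We claim that every matrix $X$ satisfies

$$\sum_{p\ge0}\|\Psi_0^pX\|_F^2\le3\|(\Delta+F)^{-1/2}X\|_F^2. \tag{9}$$

Let $\Gamma=(I-\Delta)^{1/2}$ and $Q_0=\Gamma G^B\Gamma$. For $p\ge1$ we have $\Psi_0^p=G^B\Gamma Q_0^{p-1}\Gamma$. Moreover, $I-Q_0=\Delta+\Gamma F\Gamma\succeq\Gamma(\Delta+F)\Gamma$, which implies $\Gamma(I-Q_0)^{-1}\Gamma\preceq(\Delta+F)^{-1}$. The terms with $p\ge1$ thus total at most one third of the right side of (9). The term $p=0$ is at most two thirds of it.

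By (7) and (9), it remains to write the forcing in (8) as a bounded number of terms $Xa_p$, with $a_p$ tame and $\|(\Delta+F)^{-1/2}X\|_F^2=O(\bar m)$.

*Step 4: The forcing terms.* The term $z_B$ has this form, with $a_p$ the stacked noise of the cycle and $XX^*\preceq F$. So does $(F-\tilde Y^*)\Delta r$, since $\|F^{-1/2}(F-\tilde Y^*)\|_F\le2\sqrt m$ by Lemma 3.

Because $\|(\Delta+F)^{-1/2}G^B\Delta\|\le2$, the three terms in parentheses in (8) only need coefficients of Frobenius norm $O(\sqrt m)$. Lemma 2(b) handles $T\Delta r$. The bound $\mathbb E\|\sum_jK_jz_j\|^2\le m$ handles the last term.

For $Yx_0$, note that $x_0$ is zero or is the final state of the preceding cycle. In that cycle, for $0\le t<B$,

$$x_B=G^{B-t}x_t+(z_B-G^{B-t}z_t)-(I-\tilde Y^*)\sum_{l>t}K_l\Delta r.$$

Averaging over $t$ gives $x_B=\hat x+\hat z-(I-\tilde Y^*)\hat r$. Here $\hat z$ is a contraction of that cycle's stacked noise, and $\|\hat r\|\le\|\Delta r\|$, so both are tame. The sequence $F^{1/2}\hat x$ is also tame, since $\hat x^*F\hat x\le\sum_{t<B}x_t^*Ux_t$. Finally,

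$$Yx_B=(YF^{-1/2})F^{1/2}\hat x+Y\hat z-(Y-Y\tilde Y^*)\hat r,$$

and all three coefficients have Frobenius norm $O(\sqrt m)$ by Lemma 3. ∎

### D. The Link-Noise Term

Let $\Psi=A_B(I-\mathcal U_B)\cdots A_1(I-\mathcal U_1)$ be the random transition matrix of a cycle.

**Lemma 4.** There is a matrix $W\succ0$ such that

$$\mathbb E\,\Psi^*\Psi\preceq I-W^{-1},\qquad\mathbb E\,\Psi\Psi^*\preceq I-W^{-1},\qquad\operatorname{tr}W\le\Big(\frac{\ell^2}{4\pi^2}+O(\ell^{7/4})\Big)\operatorname{tr}H^{-1}.$$

*Proof:* First consider the deterministic recursion $y_1=w$, $x_j=A_jy_j$, $y_{j+1}=Gx_j$. Set

$$r=\sum_{j=1}^BK_jy_j,\qquad\varepsilon=r^*\Delta r+\sum_{j=1}^{B-1}x_j^*Ux_j .$$

Let $J=(I+BU)^{-1}$, $z=Jw$, $h=\sqrt{z^*Hz}$ and

$$\varphi=w^*(I-J)w=\|w-z\|^2+Bz^*Uz.$$

Choose $j<B$ with $x_j^*Ux_j\le\varepsilon/(B-1)$. Then $x_j^*(I-J)x_j\le2\varepsilon$. Also $\|w\|^2-\|x_j\|^2\le2\varepsilon$, because $I-G^2\preceq2U$ and $I-A_l^2\preceq2\Delta K_l$.

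By Cauchy–Schwarz, the difference

$$\delta=w-x_j=U\sum_{t=1}^{j-1}x_t+\Delta\sum_{l\le j}K_lr$$

satisfies $|a^*\delta|^2\le\varepsilon\,a^*Ha$ for all $a$. Since $J\preceq H^{-1}$, it follows that $\delta^*J\delta\le\varepsilon$. Therefore

$$\varphi=(\|w\|^2-\|x_j\|^2)+x_j^*(I-J)x_j+\delta^*J\delta-2\operatorname{Re}z^*\delta\le5\varepsilon+2h\sqrt\varepsilon. \tag{10}$$

On the other hand, $w=r-T\Delta r+Yw$ with $Y=\sum_jK_jF_{j-1}$. Lemma 3 and $F\preceq2(I-J)$ give

$$h\le\|\Delta^{1/2}w\|+2\sqrt\varphi\le(1+\|T\|)\sqrt\varepsilon+O(\ell^{1/4})\sqrt\varphi. \tag{11}$$

Inequalities (10) and (11), with Lemma 2(a), first give $h=O(\ell)\sqrt\varepsilon$. Substituting this back gives

$$\varphi=O(\ell)\,\varepsilon,\qquad h\le\Big(\frac\ell{2\pi}+O(\ell^{3/4})\Big)\sqrt\varepsilon .$$

Now fix $x$ and put $\varepsilon_x=\|x\|^2-\mathbb E\|\Psi x\|^2$. The mean trajectory is the recursion above with $w=Gx$. By (2) and Jensen's inequality, $\varepsilon_x\ge\varepsilon+x^*Ux\ge\varepsilon+\|x-w\|^2$. For $\Psi^*$ in place of $\Psi$, take $w=x$ and reverse the block order, which gives $\varepsilon_x\ge\varepsilon$.

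In either case there is a vector $z$ with

$$\|x-z\|^2\le c_1\varepsilon_x,\qquad z^*Hz\le c_2\varepsilon_x,\qquad c_1=O(\ell),\quad c_2=\frac{\ell^2}{4\pi^2}+O(\ell^{7/4}).$$

Set $W=(1+\ell^{1/2})c_1I+(1+\ell^{-1/2})c_2H^{-1}$. Writing $x=(x-z)+z$ shows that $|a^*x|^2\le\varepsilon_x\,a^*Wa$ for all $a$. Taking $a=W^{-1}x$ gives $\varepsilon_x\ge x^*W^{-1}x$. The trace bound follows from (1). ∎

**Theorem 2 (Noisy Links).** Under (A1)–(A4),

$$V^{\rm seq}\le\Big(\frac{\ell^2}{2\pi^2}+O(\ell^{7/4})\Big)V^{\rm sto}.$$

*Proof:* Let $X\succ0$ solve $X=I+\mathbb E\,\Psi^*X\Psi$. By Lemma 4,

$$\operatorname{tr}X^2-\operatorname{tr}X=\mathbb E\operatorname{tr}(X\Psi^*X\Psi)\le\tfrac12\mathbb E\big(\|\Psi X\|_F^2+\|X\Psi\|_F^2\big)\le\operatorname{tr}X^2-\operatorname{tr}(X^2W^{-1}).$$

Together with $(\operatorname{tr}X)^2\le\operatorname{tr}(X^2W^{-1})\operatorname{tr}W$, this gives $\operatorname{tr}X\le\operatorname{tr}W$.

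Link noise enters at different times within a cycle. To account for this, define backwards

$$X_B=X,\qquad X_t'=A_tX_tA_t,\qquad X_{t-1}=\mathbb E(I-\mathcal U_t)X_t'(I-\mathcal U_t).$$

Then $X_0=X-I$. The steady-state mean square error at the end of a cycle is $\sum_b\operatorname{tr}(K_bX_b)$. Since $A_tK_b=K_b$ for $t\ne b$,

$$\sum_b\operatorname{tr}(K_bX_b)=\operatorname{tr}X+\sum_t\operatorname{tr}\Big[\Big(\sum_{b<t}K_b\Big)(X_{t-1}-X_t')\Big]. \tag{12}$$

The matrix $X_{t-1}-X_t'=-UX_t'-X_t'U+\mathbb E\,\mathcal U_tX_t'\mathcal U_t$ has trace norm at most $\frac52\sqrt{\operatorname{tr}U}\,\|U^{1/2}X_t'\|_F$.

Apply Cauchy–Schwarz and (2) to $\|X_{t-1}\|_F^2=\mathbb E\operatorname{tr}[X_{t-1}(I-\mathcal U_t)X_t'(I-\mathcal U_t)]$. This gives

$$\|X_{t-1}\|_F^2\le\mathbb E\|(I-\mathcal U_t)X_t'\|_F^2\le\|X_t\|_F^2-\tfrac32\|U^{1/2}X_t'\|_F^2 .$$

Summing over $t$ and using $X_0=X-I$ yields $\sum_t\|U^{1/2}X_t'\|_F^2\le\frac43\operatorname{tr}X$. By (1), the last sum in (12) is at most $3\sqrt{n\operatorname{tr}X}=O(\ell)\operatorname{tr}H^{-1}$.

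The same bounds hold at every phase, so

$$V^{\rm seq}\le\Big(\frac{\ell^2}{4\pi^2}+O(\ell^{7/4})\Big)\operatorname{tr}H^{-1}.$$

Lemma 1 completes the proof, because $\rho\ell^2=O(1)$ by (1). ∎

## IV. THE WORST-CASE NETWORK MSD

We now show that the leading constant in Theorem 2 is sharp. In the example, two nodes have the same multitone input spectrum, except that one tone at a band edge is slightly detuned.

**Theorem 3 (Sharpness).** Let $\Lambda_0$ be sufficiently large, $B\ge\Lambda_0^2$, $L\ge1$ and $\mu,\sigma^2,\beta>0$. There is a two-node network with circular Gaussian regressors, satisfying (A1)–(A4) and $\Lambda\le\Lambda_0$, for which

$$\frac{\eta^{\rm seq}}{\eta^{\rm sto}}\ge\frac{\ln^2\Lambda_0}{2\pi^2}-O(\ln\Lambda_0\,\ln\ln\Lambda_0).$$

When $L=1$, both covariances are Toeplitz and the entries are sent in their natural order.

*Proof:* We first take $L=1$.

*Step 1: Construction.* Let all entries of $C$ equal $1/2$, so that $\Delta$ is a projection. Give each link the noise covariance $4\beta I$. Put

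$$f(\theta)=B^{-1/2}(e^{\jmath j\theta})_{j=1}^B,\qquad f_q=f(2\pi q/B),\qquad\varpi=e^{2\pi\jmath/B},\qquad n_0=\lfloor\Lambda_0/\ln\Lambda_0\rfloor.$$

Set $\lambda_q=\Lambda_0/(2B)$ for $0\le q<n_0$, $\lambda_{n_0}=0$, and $\lambda_q=\epsilon$ for $n_0<q<B$. Here $\epsilon>0$ is small and fixed. For small $\theta>0$, the number

$$\kappa=\frac{f(\theta)^*f_{n_0}}{f(\theta)^*f_0}$$

is nonzero, and it tends to zero with $\theta$. Let

$$\mu R_1=\sum_{q=0}^{B-1}\lambda_qf_qf_q^*+|\kappa|^3I,$$

and define $\mu R_2$ by replacing $f_0$ with $f(\theta)$. For small $\epsilon$ and $\theta$ we have $\mu\operatorname{tr}R_k\le1/4$ and $\Lambda\le\Lambda_0$.

In Steps 2 and 3 we let $\theta\to0$, and constants may depend on the other parameters. The vector $v=\operatorname{col}\{f_{n_0},f_{n_0}-\kappa f_0\}$ satisfies

$$Uv=|\kappa|^3v,\qquad\Delta v=\tfrac\kappa2\operatorname{col}\{f_0,-f_0\}. \tag{13}$$

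Its limit $v_0$ spans the kernel of $H$ at $\theta=0$.

*Step 2: The slow eigenvalues.* At $\theta=0$, the mean cycle matrix $\bar\Psi=A_BG\cdots A_1G$ is a product of positive semidefinite contractions whose common fixed space is spanned by $v_0$. It fixes $v_0$ and is a strict contraction on the invariant subspace $v_0^\perp$. For small $\theta$ it therefore has a simple eigenvalue $\gamma\to1$, whose left and right eigenvectors tend to $v_0$.

Write the right eigenvector as $x_0=v+\kappa w_0$ with $w_0\perp v$. Since $\bar\Psi v=v+O(|\kappa|)$, projecting the eigenvalue equation onto $v^\perp$ shows that $w_0$ is bounded. The trajectory $x_j=A_jGx_{j-1}$ thus has the form $v+\kappa w_j$ with $w_j$ bounded.

Let $r=\sum_jK_jGx_{j-1}$. Then $\Delta r=O(|\kappa|)$ and $x_0-x_B=U\sum_{j<B}x_j+\Delta r$. By (13),

$$(1-\gamma)\|v\|^2=(\Delta v)^*\Delta r+O(|\kappa|^3). \tag{14}$$

In particular $1-\gamma=O(|\kappa|^2)$, so $w_B-w_0\to0$.

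Along any convergent subsequence, let $a_j$ be the limit of the first node's component of $w_j$ minus the second's. With $G_0=\sum_q(1-\lambda_q)f_qf_q^*$,

$$a_j=G_0a_{j-1}-S_j(G_0a_{j-1}+f_0),\qquad a_B=a_0. \tag{15}$$

This system has a unique solution, because its homogeneous part is the dynamics at $\theta=0$ on the vectors $\operatorname{col}\{a,-a\}\in v_0^\perp$. The solution is

$$f_q^*a_j=-\frac{\varpi^{-qj}}{BZ\,(1-(1-\lambda_q)\varpi^q)},\qquad Z=\frac1B\sum_{q=0}^{B-1}\frac1{1-(1-\lambda_q)\varpi^q},$$

where $\operatorname{Re}Z\ge1/2$. Indeed, substitution gives $a_j=G_0a_{j-1}-S_jf_0/Z$ and $S_ja_j=-S_jf_0$, which together imply (15).

Hence $\Delta r/\kappa\to\operatorname{col}\{f_0,-f_0\}/(2Z)$. By (14), $1-\gamma\sim|\kappa|^2/(4Z)$, so

$$1-|\gamma|^2\sim\tfrac12|\kappa|^2\operatorname{Re}(1/Z). \tag{16}$$

The same argument applies to the mean one-step matrix $\bar AG$ of the stochastic scheme. Equation (15) becomes $a=G_0a-\rho(G_0a+f_0)$. Its solution satisfies $\rho(G_0a+f_0)=\rho f_0/Z_s$, where

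$$Z_s=1+\rho(1-\lambda_0)/\lambda_0\le1+2/\Lambda_0.$$

The slow eigenvalue $\gamma_s$ therefore satisfies

$$1-|\gamma_s|^2\sim\rho|\kappa|^2/(2Z_s). \tag{17}$$

*Step 3: Accumulation of link noise.* Take $(\mu\sigma^2,\beta)=(0,1)$ and work in steady state.

For the sequential scheme, let $p\to v_0/\sqrt2$ be the unit left eigenvector for $\gamma$. Every mean factor fixes $p$ in the limit, and $\sum_b\|K_bp\|^2=1$. Jensen's inequality over one cycle gives

$$\mathbb E|p^*x|^2\ge|\gamma|^2\,\mathbb E|p^*x|^2+1-o(1).$$

Cyclic rotations of the product $\bar\Psi$ have the same spectrum, so the argument applies at every phase. By (16),

$$V^{\rm seq}\ge\frac{2-o(1)}{|\kappa|^2\operatorname{Re}(1/Z)}. \tag{18}$$

For the stochastic scheme, put $\Phi=A_{b_i}(I-\mathcal U_i)$. By (2), each fixed $x$ satisfies

$$\|x\|^2-\mathbb E\|\Phi x\|^2\ge\tfrac32x^*Ux+\rho\|\Delta^{1/2}Gx\|^2\ge\tfrac\rho2x^*Hx.$$

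Each step injects energy $\rho n$, so $\mathbb E\,x^*Hx\le2n$ in steady state.

Now let $p$ be the unit left eigenvector for $\gamma_s$, so that $p^*Hp\to0$. We have $I-\Phi=\mathcal U_i+\Delta K_{b_i}(I-\mathcal U_i)$. Gaussian fourth moments give $\mathbb E|p^*\mathcal U_ix|^2\le2(p^*Up)(x^*Ux)$ for fixed $x$. Applying Cauchy–Schwarz to the other summand, we obtain

$$\mathbb E|p^*(\Phi-\mathbb E\Phi)x|^2\le\mathbb E|p^*(I-\Phi)x|^2=O(p^*Hp)\,\mathbb E\,x^*Hx=o(1).$$

Consequently $(1-|\gamma_s|^2)\,\mathbb E|p^*x|^2=\rho+o(1)$.

The form $H$ is uniformly positive definite on $p^\perp$, so

$$\|x-pp^*x\|^2=O\big(x^*Hx+(p^*Hp)|p^*x|^2\big).$$

Thus $\mathbb E\|x\|^2\le(1+o(1))\mathbb E|p^*x|^2+O(1)$. By (17),

$$V^{\rm sto}\le(2+o(1))Z_s/|\kappa|^2. \tag{19}$$

Since $D\le n$ for both schemes, (3), (18) and (19) give

$$\liminf_{\theta\to0}\frac{\eta^{\rm seq}}{\eta^{\rm sto}}\ge\frac{|Z|^2}{Z_s\operatorname{Re}Z}. \tag{20}$$

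*Step 4: Evaluating $Z$.* The terms with $q<n_0$ contribute at most $2n_0/\Lambda_0\le2/\ln\Lambda_0$ in modulus. As $\epsilon\to0$, the remaining terms tend to

$$\frac1B\sum_{q=n_0}^{B-1}\Big(\frac12+\frac\jmath2\cot\frac{\pi q}B\Big)=\frac{B-n_0}{2B}-\frac{\jmath}{2B}\sum_{q=1}^{n_0-1}\cot\frac{\pi q}B .$$

Since $\cot t=1/t+O(1)$ on $(0,\pi/2]$, a sufficiently small $\epsilon$ gives

$$\operatorname{Re}Z=\frac12+O\Big(\frac1{\ln\Lambda_0}\Big),\qquad|\operatorname{Im}Z|=\frac{\ln n_0}{2\pi}+O(1),$$

with absolute constants. Substituting into (20) and taking $\theta$ small proves the theorem for $L=1$.

For $L>1$, place this construction on one entry of each block. Give the other entries independent white regressors of variance $\epsilon/\mu$. The mean dynamics split as a direct sum, and $v_0$ remains the only undamped direction at $\theta=0$. Steps 2–4 then apply unchanged. ∎

Combining (3) with Theorems 1–3 answers the question of Section I.

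**Corollary (Worst-Case Ratio).** Over all networks and filter lengths satisfying (A1)–(A4),

$$\sup_{\beta=0}\frac{\eta^{\rm seq}}{\eta^{\rm sto}}<\infty,\qquad\sup_{\beta>0,\ \Lambda\le\Lambda_0}\frac{\eta^{\rm seq}}{\eta^{\rm sto}}=\Big(\frac1{2\pi^2}+o(1)\Big)\ln^2\Lambda_0\quad(\Lambda_0\to\infty).$$

If only $B=M/L$ is prescribed, the worst-case ratio over noisy links is $\Theta(\ln^2B)$ as $B\to\infty$.

The last statement follows from $\Lambda\le B/2$ and Theorem 3 with $\Lambda_0=\sqrt B$.

**Remark.** The growth is slow: the leading term reaches one only near $\Lambda=85$. The experiments in [3] use $M=8$, for which (A4) would force $\Lambda\le4$. Our results do not conflict with those experiments. They show that the observed ranking does not extend to all long filters with strongly colored inputs.

## V. CONCLUSION

Under (A1)–(A4) and a common selection schedule, sequential selection costs at most a constant factor in MSD over ideal links. Over noisy links its worst-case cost is asymptotically $\ln^2\Lambda/(2\pi^2)$. Both upper bounds come from one triangular matrix: its Frobenius norm controls the measurement-noise term, and its spectral norm controls the link-noise term. We have not determined the best ideal-link constant, or the leading constant when only $M/L$ is prescribed. Node-dependent schedules and nonsymmetric weights are not covered.
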